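# On the limits of characterizing top trading cycles with identical houses

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider housing markets with fixed endowments in which agents rank house types strictly and regard houses of one type as identical. For one five-agent population, Klaus (2026) exhibits a rule that satisfies *individual rationality*, *Pareto efficiency*, *group strategy-proofness*, *non-bossiness*, and *consistency* without being welfare equivalent to a top trading cycles (TTC) rule with fixed tie-breaking. We show that the failure does not depend on this list of properties. For each $k\ge4$, there is a rule for $3k+4$ agents and two types that agrees on any $k$ problems with some TTC rule with fixed tie-breaking, but is welfare equivalent to none. Hence, properties that each compare at most a fixed number of problems cannot characterize these rules for all populations. We also determine, for any number of agents and types, exactly which populations admit a counterexample with Klaus's five properties. Finally, we characterize up to welfare equivalence the subclass in which each agent breaks ties in favor of his own house, using Ma's (1994) three properties and two variable-population properties.

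## 1 Introduction

In the housing markets of Shapley and Scarf (1974) with strict preferences, *individual rationality*, *Pareto efficiency*, and *strategy-proofness* single out the top trading cycles (TTC) rule (Ma, 1994). With weak preferences, one can break ties by fixed orders before running TTC, and Ehlers (2014) characterizes the resulting rules up to welfare equivalence.

Between these two domains lies the domain of objective indifferences, where the only ties are between identical houses. Sandholtz and Tai (2026) prove that TTC rules with fixed tie-breaking are *Pareto efficient* and *group strategy-proof* there, and leave their characterization open. Klaus (2026) shows that neither Ma's nor Ehlers's theorem carries over. For three houses of one type and two of another, she constructs a rule with the five properties listed in the abstract that is not welfare equivalent to a TTC rule with fixed tie-breaking, even on the problems with all agents. Her computer search shows that no other two-type population of at most five agents admits such a rule. She concludes that a characterization needs further properties.

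We strengthen her theorem in two directions and then give a positive result.

First, further properties of the usual kind do not help. Say that a property has order $k$ if each violation can be detected from the outcomes at $k$ problems; the five properties have order two. Let $k\ge4$, let some type have at least $k+2$ owners, and let at least $2k+2$ agents own other types. We construct a counterexample that satisfies *every* property of order $k$ shared by the TTC rules with fixed tie-breaking (Theorem 1 and Corollary 1). For $k=2$, Klaus's five-agent population already suffices (Proposition 1).

Second, we find all populations for which her theorem holds (Theorem 2). A fixed-population counterexample with the five properties exists except in three cases:

- all houses, with at most one exception, are identical;
- at most one pair of houses is identical;
- there are exactly four houses, forming two identical pairs.

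In particular, five agents are minimal for any number of types. We also give the corresponding classification for rules on all coalitions. The proofs use no computer search.

Third, the construction for large $k$ relies on an agent who breaks ties against his own house. When this is excluded, a characterization is possible. Ma's three properties, *separability*, and the *monopoly lower bound* characterize, up to welfare equivalence, the TTC rules in which each agent ranks himself first (Theorem 3). In contrast to characterizations of TTC in school choice such as Dur (2012), no priorities are given: the orders are derived from the rule.

Several tools are borrowed. Using a long cycle all of whose proper parts are consistent is a classical way to rule out axiomatizations (Scott and Suppes, 1958), and we combine rules by a near-unanimity operation, as studied by Baker and Pixley (1975). Letting priorities depend on earlier allotments follows Pápai (2000). Lemma 4 develops a device of Ehlers (2014, Section 5.4) and Klaus (2026, Appendix B), who neutralize *consistency* with a single long trading cycle. The minimal-profile argument in Appendix B adapts Sethuraman (2016) and Ekici and Sethuraman (2024).

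Section 2 contains the model and preliminary lemmas. Sections 3, 4, and 5 present the three theorems. Two proofs are deferred to the appendices.

## 2 Model

We use the model of Klaus (2026). The *population* $\mathcal N$ has $n$ agents. Agent $i$ owns house $h(i)$ of type $\tau_i\in T$, and each type has an owner. We write, for example, $aaabb$ for a population with three owners of type $a$ and two of type $b$.

A *problem* $(N,R)$ consists of a non-empty coalition $N\subseteq\mathcal N$ and, for each $i\in N$, a linear order $R_i$ over the set $T_N$ of types owned in $N$. Agents compare houses by their types. For $S\subseteq N$, $R|_S$ is the profile of the members of $S$ restricted to $T_S$.

A *rule* $f$ selects for each problem a *matching* $f(N,R)$, that is, a bijection from $N$ to the houses owned in $N$. The *type allocation* $W^f(N,R)$ lists the types that the agents receive. Two rules are *welfare equivalent* if their type allocations agree at all problems, and *welfare equivalent on $N$* if they agree at all problems with coalition $N$.

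An agent *trades* if he receives a type other than his own. He is *inactive* if he ranks his own type first, and *active* otherwise. He *reports* $(x)$ if he ranks type $x$ first and his own type second. He reports $(x,y)$ if he ranks $x$ first, $y$ second, and his own type third.

### Properties

**Definition 1 (The five properties).** A rule is

- *individually rational* if no agent ever receives a type that he ranks below his own;
- *Pareto efficient* if at no problem another matching is at least as good for all agents and better for one;
- *group strategy-proof* if no group can misreport so that all its members weakly gain and one strictly gains (*strategy-proofness* requires this only of single agents);
- *non-bossy* if a change in one agent's report that preserves the house he receives preserves the matching;
- *consistent* if, whenever a group $S\subsetneq N$ receives exactly its own houses at $f(N,R)$, the other agents receive the same houses at $f(N\setminus S,R|_{N\setminus S})$ as at $f(N,R)$.

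**Definition 2 (Order of a property).** A property has *order $k$* if, for each rule $f$ that violates it, there is a set of at most $k$ problems such that every rule that agrees with $f$ on these problems also violates it.

*Individual rationality* and *Pareto efficiency* have order one. The other properties in Definition 1 have order two, as does the next one.

A profile $R'$ is a *monotonic transformation* of $R$ at a type allocation $y$ if, for each agent $i$, each type above $y_i$ in $R'_i$ is also above $y_i$ in $R_i$. A rule $f$ is *monotonic* if $W^f(N,R')=W^f(N,R)$ whenever $R'$ is a monotonic transformation of $R$ at $W^f(N,R)$. The following equivalence is known for strict preferences (Takamiya, 2001); Appendix A proves it for our domain.

**Lemma 1 (Monotonicity).** *A rule is group strategy-proof if and only if it is monotonic.*

### TTC rules with fixed tie-breaking

A *tie-breaking structure* $\succ$ gives each agent $i$ a linear order $\succ_i$ over $\mathcal N$, which he applies to the owners of identical houses. The rule $\varphi^\succ$ runs the TTC algorithm on the resulting strict preferences. At each step, every remaining agent points to his best remaining house and every house points to its owner. The agents on cycles then leave with the houses they point to.

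From now on, a *TTC rule* means a rule $\varphi^\succ$. The structure and the rule are *self-first* if each $\succ_i$ ranks $i$ first. We recall three known results.

**Theorem A (Ma, 1994).** *On a coalition whose houses all have different types, a rule that is individually rational, Pareto efficient, and strategy-proof coincides with TTC.*

**Theorem B (Ehlers, 2014; Sandholtz and Tai, 2026; see Klaus, 2026, Lemma 1).** *Every TTC rule has the five properties.*

**Theorem C (Klaus, 2026, Theorem 1).** *For the population $aaabb$, some rule with the five properties is not welfare equivalent on $\mathcal N$ to any TTC rule.*

We often use the following observation.

**(P)** If at some step a path of pointers leads from agent $i$ to agent $j$, then $j$ receives a house that he finds at least as good as $h(i)$.

Indeed, the path persists until one of its agents leaves, and that agent's cycle contains $j$. So $h(i)$ is still present at the step at which $j$ leaves.

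### Test profiles

Fix a coalition $N$ and a type $a$. Let $A$ be the set of owners of type $a$ in $N$, and let $B=N\setminus A$. An agent's *first* and *second choices* are the two members of $A$ that come highest in his tie-breaking order.

For $X\subseteq A$ and $Z\subseteq B$, let $[X,Z]$ be the profile at which the members of $X$ rank $a$ last, the members of $Z$ report $(a)$, and all other agents are inactive. The rest of each such ranking is fixed once and for all. The members of $A$ who trade are the *winners*. Under an *individually rational* rule, there are as many winners as members of $Z$ who trade, and hence at most $|Z|$.

**Lemma 2 (TTC outcomes at test profiles).** *Let $\succ$ be any structure, let $|A|\ge2$, and let $z\in B$ have first choice $x$. Under $\varphi^\succ$:*

*(a) The only winner at $[A,\{z\}]$ is $x$.*

*(b) If $x$ is his own first choice, the only winner at $[A\setminus\{x\},\{z\}]$ is the second choice of $z$. Otherwise, it is the first choice of $x$.*

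*(c) Let $z'\in B\setminus\{z\}$ also have first choice $x$. Then exactly one of $z,z'$ trades at $[\{x\},\{z,z'\}]$. The winners at $[A,\{z,z'\}]$ are $x$ and the second choice of the other one.*

**Proof.** Part (a) and the second case of (b) follow from (P) at Step 1. In the first case of (b), $h(x)$ is the only house of type $a$ to which anyone points at Step 1, and $x$ leaves with it. At Step 2, $z$ points to the house of his second choice, and (P) applies.

For (c), consider either profile. While $x$ remains, $z$ and $z'$ remain and point to $h(x)$, agent $x$ points to a house owned in $B$, and the other members of $B$ point to houses of their own types. Thus, until $x$ leaves, the agents in $B\cup\{x\}$ point within this set and move identically at both profiles. The cycle of $x$ contains exactly one of $z,z'$, say $z$.

At $[\{x\},\{z,z'\}]$, the only winner is $x$, so $z'$ does not trade. At $[A,\{z,z'\}]$, nobody has pointed to another house of type $a$ by the time $x$ leaves. Hence $z'$ next points to the house of his second choice, who wins by (P). ∎

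**Lemma 3 (Identifying tie-breaking orders).** *Suppose that under $\succ$, agent $x\in A$ is the first choice of himself and of $z,z'\in B$, and that $z$ and $z'$ have different second choices. Let $\succ'$ be any structure that yields the same winners as $\succ$ at the four profiles $[A,\{w\}]$ and $[A\setminus\{x\},\{w\}]$, $w\in\{z,z'\}$.*

*(a) Under $\succ'$, agent $x$ is his own first choice, and $z,z'$ have the same first and second choices as under $\succ$.*

*(b) If, in addition, the same agents trade under both structures at $[\{x\},\{z,z'\}]$, then both yield the same winners at $[A,\{z,z'\}]$.*

**Proof.** By Lemma 2(a), $x$ is the first choice of $z$ and $z'$ under $\succ'$. If $x$ were not his own first choice, Lemma 2(b) would give the same winner at $[A\setminus\{x\},\{z\}]$ and $[A\setminus\{x\},\{z'\}]$. These winners differ. So $x$ is his own first choice, and Lemma 2(b) identifies the second choices. Part (b) now follows from Lemma 2(c). ∎

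## 3 Counterexamples to characterizations of bounded order

Let $k\ge4$ and $m=k+1$. Suppose that the set $A$ of owners of some type $a$ has at least $m+1$ members, and that $B=\mathcal N\setminus A$ has at least $2m$ members. Partition $A$ as
$$A=\{o\}\cup\{x_1,\dots,x_m\}\cup E,$$
where $E$ may be empty, and pick distinct agents $z_1,z'_1,\dots,z_m,z'_m\in B$. Indices are taken modulo $m$.

We define structures $\succ^1,\dots,\succ^m$ that differ only in agent $o$'s ranking of $x_1,\dots,x_m$. Table 1 gives the relevant orders. Every agent not listed there ranks all of $x_1,\dots,x_m$ above $o$. Every agent other than $o$ ranks himself first.

| Agent | Ranking of $A$, best first |
|---|---|
| $z_l$ | $x_{l+2},x_{l+3},x_{l+4},\dots,x_{l-1},\ o,\ x_{l+1},x_l$, then $E$ |
| $z'_l$ | as for $z_l$, with $x_{l+3}$ and $x_{l+4}$ exchanged |
| $o$, under $\succ^r$ | $x_r,x_{r+1},\dots,x_{r-1},\ o$, then $E$ |

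*Table 1: The tie-breaking orders. Note that $x_l\succ^r_o x_{l+1}$ unless $r=l+1$.*

We claim that at each problem, at least $m-1$ of the rules $\varphi^{\succ^1},\dots,\varphi^{\succ^m}$ select the same matching. Let $Y$ be the set of agents among $x_1,\dots,x_m$ who remain at a given step.

As long as $Y$ is contained in no pair $\{x_l,x_{l+1}\}$, every agent, including $o$, ranks some member of $Y$ above $o$. So nobody points to $h(o)$, agent $o$ is on no cycle, and the $m$ algorithms remove the same cycles. Once $Y\subseteq\{x_l,x_{l+1}\}$ for some $l$, all structures $\succ^r$ with $r\neq l+1$ induce the same preferences over the remaining houses. This proves the claim.

Let $\psi$ be the rule that selects, at each problem, the matching chosen by at least $m-1$ of the $m$ rules.

**Theorem 1 (A rule that is TTC on any $k$ problems).** *Let $k\ge4$. Suppose that some type has at least $k+2$ owners and that at least $2k+2$ agents own houses of other types. Then, for any $k$ problems, some TTC rule selects the same matchings as $\psi$ at all of them. However, $\psi$ is not welfare equivalent on $\mathcal N$ to any TTC rule.*

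**Proof.** At each problem, at most one of the $k+1$ rules $\varphi^{\succ^r}$ differs from $\psi$. This gives the first statement. For the second, suppose that $\psi$ is welfare equivalent on $\mathcal N$ to $\varphi^{\succ'}$.

*Each $x_l$ is his own first choice under $\succ'$.* Under every $\succ^r$, agent $x_{l+2}$ is the first choice of himself, $z_l$, and $z'_l$. The second choices of $z_l$ and $z'_l$ are $x_{l+3}$ and $x_{l+4}$, because $m\ge5$. By Lemma 2, all $\succ^r$ yield the same winners at the four corresponding profiles of Lemma 3. Hence so do $\psi$ and $\varphi^{\succ'}$. By Lemma 3(a), $x_{l+2}$ is his own first choice under $\succ'$, and $l$ was arbitrary.

*For each $l$, $x_l\succ'_o x_{l+1}$.* Let $A'=\{o,x_l,x_{l+1}\}\cup E$. At the profiles below, the agents in $A\setminus A'$ are inactive, so they keep their houses under $\succ'$ and under every $\succ^r$. By *consistency* of TTC rules, we may delete them and apply Lemma 2 to the coalition $A'\cup B$, with first and second choices taken in $A'$. For $w\in\{z_l,z'_l\}$, the winners under every $\succ^r$ with $r\ne l+1$, and hence under $\psi$ and $\varphi^{\succ'}$, are

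1. $o$ at $[A',\{w\}]$;
2. $o$ and $x_{l+1}$ at $[A',\{z_l,z'_l\}]$;
3. $x_l$ at $[A'\setminus\{o\},\{w\}]$.

Now apply Lemma 2 to $\succ'$. By item 1, $o$ is the first choice of $z_l$ and $z'_l$. By item 2, one of them, say $w$, has second choice $x_{l+1}$. By item 3 for this $w$, agent $o$ is not his own first choice, and his first choice is $x_l$. Thus $x_l\succ'_o x_{l+1}$.

Therefore $x_1\succ'_o x_2\succ'_o\cdots\succ'_o x_m\succ'_o x_1$, which is impossible for a linear order. ∎

As in Ehlers (2014), a collection of properties *characterizes* a class of rules if each rule in the class satisfies them and each rule that satisfies them is welfare equivalent to a rule in the class.

**Corollary 1 (No characterization of order $k$).** *For $k$ and a population as in Theorem 1, $\psi$ satisfies every property of order $k$ that all TTC rules satisfy, including the five properties. Hence no collection of properties of order $k$ characterizes the TTC rules, even if welfare equivalence is required only on $\mathcal N$.*

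**Proof.** A violation by $\psi$ would be detected at $k$ problems. A TTC rule that agrees with $\psi$ at these problems would then violate the property too. ∎

For order two, the population of Theorem C is large enough.

**Proposition 1 (Five agents and order two).** *For the population $aaabb$, there is a rule that agrees on any two problems with some self-first TTC rule, but is not welfare equivalent on $\mathcal N$ to any TTC rule.*

**Proof.** Let $A=\{1,2,3\}$ and $B=\{4,5\}$. Let $\succ$ be self-first, with $4\succ_i5$ for each $i\in A$ and
$$1\succ_42\succ_43,\qquad 1\succ_53\succ_52.$$
Obtain $\succ^\alpha$ from $\succ$ by exchanging 4 and 5 in agent 1's order. Obtain $\succ^\beta$ from $\succ$ by exchanging 1 and 2 in agent 4's order.

Under all three structures, inactive agents keep their houses and can be deleted by *consistency*. There are three cases.

- If one of the agents 1, 4, 5 is absent or inactive, then $\succ$ and $\succ^\alpha$ give the same matching.
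- If agent 2 is absent or inactive, then $\succ$ and $\succ^\beta$ give the same matching.
- Otherwise, $\succ^\alpha$ and $\succ^\beta$ give the same matching: 1 swaps with 5, and 2 swaps with 4.

Let $f$ select the matching chosen by at least two of the three rules. On any two problems, $f$ agrees with one of the three.

Apply Lemma 3 with $(x,z,z')=(1,4,5)$. At each of the five profiles in its hypotheses, one of the agents 1, 2, 4, 5 is inactive, so $f=\varphi^\succ$ there. A TTC rule that is welfare equivalent to $f$ on $\mathcal N$ would therefore have the same winners as $\varphi^\succ$ at $[A,B]$, namely 1 and 3. The winners under $f$ are 1 and 2. ∎

## 4 The populations that admit a counterexample

We return to the five properties. Call a population *rigid* if some type has at least $n-1$ owners, or $|T|\ge n-1$, or the population is $aabb$.

**Theorem 2 (Classification of populations).**

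*(a) If the population is rigid, every individually rational, Pareto efficient, and group strategy-proof rule is welfare equivalent on $\mathcal N$ to a self-first TTC rule.*

*(b) If the population is not rigid, some rule with the five properties is not welfare equivalent on $\mathcal N$ to any TTC rule.*

*(c) The five properties characterize the TTC rules, with welfare equivalence on all coalitions, if and only if $|T|=1$ or $|T|\ge n-1$.*

Every population of at most four agents is rigid. So five agents are minimal in (b), whatever the number of types.

The counterexamples rest on two lemmas. For $U\subseteq T_N$, let $N_U$ be the set of agents in $N$ who own a type in $U$.

**Lemma 4 (Merging trading cycles).** *Let $g$ be individually rational, Pareto efficient, and group strategy-proof. Suppose that*

$(*)$ *whenever $\emptyset\neq U\subsetneq T_N$ and all agents in $N_U$ receive types in $U$ at $g(N,R)$, they receive the same types at $g(N_U,R|_{N_U})$ as at $g(N,R)$.*

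*Then $g$ is welfare equivalent to a rule with the five properties.*

**Proof.** For a problem $(N,R)$, form the directed multigraph on $T_N$ that has, for each $i\in N$, an arc labeled $i$ from $\tau_i$ to $W^g_i(N,R)$. Each vertex has equal in-degree and out-degree, so each component has an Euler circuit. Fix one circuit for each labeled graph that can occur as a component, independently of the problem. Let $f$ give each agent the house of the agent who follows him on his circuit.

Then $W^f=W^g$, so $f$ inherits the three properties of $g$. If a change in one agent's report preserves his house, then it preserves the type allocation, by Theorem D in Appendix A. Since the matching depends only on the type allocation, $f$ is *non-bossy*.

The trading cycles of $f(N,R)$ are the components. If a group leaves with its own houses, the remaining agents therefore form a set $N_U$ as in $(*)$. In the reduced problem they have the same components, and hence the same circuits. So $f$ is *consistent*. ∎

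**Lemma 5 (Switching between two TTC rules).** *Let $p\in\mathcal N$. Let $\varphi^0,\varphi^1$ be TTC rules that give $p$ the same house at each problem containing him, and that coincide at each problem without an owner of type $\tau_p$. Let $g$ follow $\varphi^1$ if $p$ is present and trades, and $\varphi^0$ otherwise. Then $g$ is welfare equivalent to a rule with the five properties.*

**Proof.** The rule $g$ is *individually rational* and *Pareto efficient* by Theorem B. Suppose that $g$ follows $\varphi^e$ at $(N,R)$. A monotonic transformation at $W^g(N,R)$ preserves the type allocation of $\varphi^e$, and in particular the type that $p$ receives. So $g$ still follows $\varphi^e$. Thus $g$ is *monotonic*, and it is *group strategy-proof* by Lemma 1.

Let $U$ be as in $(*)$. By *consistency*, $\varphi^e$ gives the agents in $N_U$ the same houses in the reduced problem. If $\tau_p\notin U$, the two TTC rules coincide there. If $\tau_p\in U$, then $p$ is either absent from both problems or receives the same house in both, so $g$ again follows $\varphi^e$. Hence $(*)$ holds, and Lemma 4 applies. ∎

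**Proof of Theorem 2.**

*Part (a).* With one type, all matchings are welfare equivalent. If $|T|=n$, Theorem A applies. The case $|T|=n-1$ is Proposition 2 in Appendix B. Two cases remain.

Suppose that all agents but one, $z$, own type $a$. Nobody trades unless $z$ is active and the set $X$ of active owners of $a$ is non-empty. In that case, exactly one agent $c(X)\in X$ trades with $z$. By *monotonicity*, $c(X\setminus\{j\})=c(X)$ for each $j\neq c(X)$. Hence $c$ maximizes a linear order, which we use as $z$'s order in a self-first structure.

For $aabb$, *individual rationality* and *Pareto efficiency* determine the type allocation except at the four profiles with exactly one inactive agent. At each of them, one active agent $z$ faces two active owners of the other type, and exactly one of these two trades. Let $z$ rank that owner above the other. The four profiles concern four different agents $z$, so this defines a suitable self-first structure.

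*Part (b).* A population that is not rigid falls under one of the following two cases.

*Case 1: agents 1, 2, 3 own type $a$, and two agents $z,z'$ do not.* Let $\succ^0$ be self-first, with 1 as the first choice of $z$ and $z'$, and with 2 and 3 as their respective second choices. Obtain $\succ^1$ by exchanging 2 and 3 in the orders of $z$ and $z'$. The two algorithms coincide while agent 1 remains, and they coincide if type $a$ is absent. So Lemma 5 applies with $p=1$. Let $g$ be the resulting switching rule.

Take $x=1$ in Lemma 3. At the five profiles in its hypotheses, the same agents trade under $g$ as under $\succ^0$. Indeed, either agent 1 is inactive and $g$ follows $\succ^0$, or the traders are agent 1 and the recipient of $h(1)$, who is the same under both structures.

A TTC rule that is welfare equivalent to $g$ on $\mathcal N$ therefore has the winners of $\succ^0$ at $[A,\{z,z'\}]$. But $g$ follows $\succ^1$ there, and by Lemma 2(c) the winners under $\succ^1$ differ from those under $\succ^0$.

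*Case 2: type $a$ is owned exactly by agents 1 and 2, type $b$ exactly by agents 3 and 4, and agent 5 owns a third type $c$.* Let $\succ^0$ be self-first, with $3\succ^0_i4$ for each $i\neq4$ and with $1\succ^0_42$. Obtain $\succ^1$ by exchanging 1 and 2 in agent 4's order. While agent 3 remains, nobody other than 4 points to $h(4)$, so both algorithms remove the same cycles. They also coincide if type $b$ is absent. So Lemma 5 applies with $p=3$. Let $g$ be the resulting rule, and suppose that it is welfare equivalent on $\mathcal N$ to $\varphi^{\succ'}$.

At $[\{1,2\},\{4\}]$, agent 3 is inactive, so agent 1 wins under $g$. Hence $1\succ'_42$.

Now let agents 1, 2, and 5 report $(b)$, let 3 report $(c)$, let 4 report $(a)$, and let all others be inactive. Under $\succ^0$ and $\succ^1$, agents 3 and 5 swap. So $g$ follows $\succ^1$, agent 4 swaps with 2, and agent 1 does not trade. Under $\succ'$, however, agent 4 points to $h(1)$ at Step 1, so agent 1 trades by (P). This is a contradiction.

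*Part (c).* The cases $|T|=1$ and $|T|=n$ are as in (a). Let $|T|=n-1$, with agents 1 and 2 owning the same type, and let $f$ have the five properties. On coalitions that lack agent 1 or agent 2, Theorem A applies. On every other coalition $N$, Proposition 2 describes $f$ by first choices $\pi^N(j)$. At the profile that defines $\pi^N(j)$, all agents outside $\{1,2,j\}$ keep their houses. By *consistency*, $\pi^N(j)=\pi^{\{1,2,j\}}(j)$. So one structure serves all coalitions.

For the converse, by (b) it suffices to consider rigid populations with $1<|T|<n-1$. These have two types and $n\ge4$; the case $aabb$ is due to Klaus (2026, Appendix B). Let agents 1 and 2 own type $a$, and let $z$ own the other type. On $\mathcal N$, let $g$ follow a TTC rule in which $z$'s first choice is 1. On smaller coalitions, let it follow one in which $z$ ranks 2 above 1.

With two types, $(*)$ holds trivially, so Lemma 4 applies to $g$. By Lemma 2(a) for the coalitions $\mathcal N$ and $\{1,2,z\}$, a welfare equivalent TTC rule $\varphi^{\succ'}$ would need both $1\succ'_z2$ and $2\succ'_z1$. ∎

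## 5 A characterization of self-first rules and conclusion

In Theorem 1, agent $o$ passes on the demand for his house to other owners of his type. Under a self-first rule this cannot happen. We characterize self-first rules with two further properties. By Proposition 1, they cannot both have order two.

Fix a rule $f$, a problem $(N,R)$, and a non-empty group $S\subsetneq N$. Let $J\subseteq N\setminus S$ be a non-empty set of owners of a single type. Say that $S$ *shuts out* $J$ if there is a problem for $S\cup J$, called a *witness*, at which

- the members of $S$ have their preferences from $R$, restricted to $T_{S\cup J}$;
- the members of $J$ rank their own type last; and
- no member of $J$ trades under $f$.

Thus the members of $J$ would accept any trade with $S$, and obtain none. Our first property says that a group that shuts out all other agents forms a market of its own.

**Definition 3 (Separability).** A rule $f$ is *separable* if, whenever $N\setminus S$ can be partitioned into sets that $S$ shuts out, $W^f(N,R)$ agrees with $W^f(S,R|_S)$ on $S$ and with $W^f(N\setminus S,R|_{N\setminus S})$ on $N\setminus S$.

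Our second property concerns only problems with two types. It says that facing several suppliers of the other type is no worse than facing just one of them.

**Definition 4 (Monopoly lower bound).** A rule $f$ satisfies the *monopoly lower bound* if, for each problem $(N,R)$ with $|T_N|=2$ and all $u,i\in N$ with $\tau_u\neq\tau_i$, agent $u$ finds $f_u(N,R)$ at least as good as $f_u(M,R|_M)$, where $M=N_{\{\tau_u\}}\cup\{i\}$.

**Theorem 3 (Characterization of self-first TTC rules).** *For every population, a rule satisfies individual rationality, Pareto efficiency, strategy-proofness, separability, and the monopoly lower bound if and only if it is welfare equivalent to a self-first TTC rule.*

**Proof.** These properties depend only on type allocations. By Theorem B, the "if" part therefore reduces to checking the two new properties for a self-first rule $\varphi^\succ$.

*Separability.* Consider the algorithm at a witness for $S$ and $J$. When a member of $J$ leaves, he points to the type he ranks last. So only that type remains, every remaining agent points to his own house, and this step is the last. Hence the houses of $J$ are present at every step.

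No $i\in S$ ever points to the house of some $j\in J$. Otherwise $\tau_i\neq\tau_j$, because $\succ$ is self-first, and $j$ would trade by (P). Thus the members of $S$ move exactly as at $(S,R|_S)$. After tie-breaking, they rank each house they point to above all houses of $J$.

If this holds for each set in a partition of $N\setminus S$, the members of $S$ move in the same way at $(N,R)$. *Consistency* then gives the conclusion for $N\setminus S$.

*Monopoly lower bound.* If $u$ does not trade in $M$, *individual rationality* suffices. Inactive agents keep their houses and can be deleted from both problems. So if $u$ trades in $M$, then $u$ and $i$ are active, and $i$ ranks $u$ highest among the active owners of $\tau_u$. By (P), $u$ also trades at $(N,R)$.

For the "only if" part, let $f$ satisfy the properties, and write $W=W^f$.

*Step 1: the tie-breaking orders.* Fix an agent $i$ and a type other than $\tau_i$. For a non-empty set $J$ of owners of that type, consider the problem for $J\cup\{i\}$ at which all agents are active. By *Pareto efficiency*, exactly one agent $c_i(J)\in J$ trades. For each other $j\in J$, this problem is a witness that the remaining agents shut out $\{j\}$. By *separability*, $c_i(J\setminus\{j\})=c_i(J)$. So $c_i$ maximizes a linear order over the owners of that type.

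Let $\succ$ be a self-first structure that extends all these orders. We show by induction on $|N|$ that $f$ and $\varphi^\succ$ are welfare equivalent on $N$. The case $|N|=1$ is trivial. Fix $(N,R)$, and let $C$ be the set of agents on a cycle that forms at the first step of the algorithm.

*Step 2: the type allocations agree if $|N\setminus C|\ne1$.* If $C=N$, all agents can receive their best types, and *Pareto efficiency* applies.

If $|N\setminus C|\ge2$, partition $N\setminus C$ by type, or into two non-empty sets if it contains only one type. For each part $J$, consider a problem for $C\cup J$ at which the members of $C$ keep their preferences and the members of $J$ rank their own type last. The cycle $C$ still forms at the first step, so no member of $J$ trades under $\varphi^\succ$. Since $C\cup J\subsetneq N$, the same holds under $f$ by induction. So $C$ shuts out $J$. *Separability*, the induction hypothesis, and *consistency* of $\varphi^\succ$ give the claim.

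*Step 3: the case $N=C\cup\{j\}$.* Let $s=\tau_j$, and let $d_v$ be the best type of $v\in C$. Under $\varphi^\succ$, each $v\in C$ receives $d_v$ and $j$ receives $s$. If $j$ receives $s$ under $f$, *Pareto efficiency* gives the same type allocation.

Suppose instead that $j$ receives $t\neq s$. Then $|C|\ge2$, since an agent who forms a cycle alone is inactive and does not trade. As $\succ$ is self-first, all members of $C$ are active. By *strategy-proofness*, $j$ still receives $t$ if he reports $(t)$.

Fix such a report. Let $\mathcal D$ be the set of profiles for $N$ at which $j$ makes this report and each $v\in C$ ranks $d_v$ first. At a profile in $\mathcal D$, call $v\in C$ a *loser* if $W_v\neq d_v$. Some profile in $\mathcal D$ has a loser. We need two facts.

**(i)** At a profile in $\mathcal D$ with losers, the arcs $W_v\to d_v$ of the losers form a simple path from $s$ to $t$.

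These arcs contain no directed cycle, since exchanging houses along one would be a Pareto improvement. The lists $(W_i)_{i\in N}$ and $((d_v)_{v\in C},s)$ contain each type equally often, and $W_j\in\{s,t\}$. If $W_j=s$, all in-degrees equal the out-degrees, which forces a cycle. So $W_j=t$. Then $s$ has one excess outgoing arc, $t$ has one excess incoming arc, and all other types are balanced. An acyclic set of arcs with these degrees is a simple path from $s$ to $t$.

**(ii)** Let $v$ be a loser at a profile in $\mathcal D$, and let $x\in T_N\setminus\{s,d_v\}$. If $v$ switches to a ranking with $d_v$ first and $x$ second, he receives $x$.

If $v$ ranked $x$ first, he would point to a house owned by a member of $C$ other than his successor on the cycle. He would then lie on a first-step cycle that omits both $j$ and that successor, and would receive $x$ under $f$ by Step 2. By *strategy-proofness*, the ranking in (ii) therefore gives him at least $x$. It does not give him $d_v$, because he could otherwise manipulate at the original profile. This proves (ii).

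Take any profile in $\mathcal D$ with a loser $v$. If $d_v\neq t$, then (ii) with $x=t$ yields a profile in $\mathcal D$ with an arc leaving $t$, contrary to (i). So at each profile in $\mathcal D$ with losers, there is exactly one loser $u$, and $W_u=s$ and $d_u=t$.

If $T_N$ contains a third type $x$, then (ii) yields a profile in $\mathcal D$ at which the loser $u$ receives $x\neq s$, a contradiction. Hence $T_N=\{s,t\}$. All agents are active, so $u$ owns type $s$ and his predecessor $i$ on the cycle owns type $t$. Since $i$ points to $h(u)$, we have $u=c_i(N_{\{s\}})$. By the *monopoly lower bound*, $u$ receives $t$, again a contradiction. ∎

**Remark 1 (Order of the characterization).** If $|T|\ge2$, the proof uses *separability* only for partitions into at most $|T|$ sets. This restricted property has order $|T|+3$, and the other four properties have order two. Thus, with two types, properties of order five characterize the self-first rules for every number of agents. By Corollary 1, no such bound exists for the class of all TTC rules.

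**Remark 2 (Neither new property can be dropped).** The rule in Proposition 1 satisfies the four properties in Theorem 3 other than *separability*, since they have order two.

For the *monopoly lower bound*, take the same population, and let $R^*$ be the profile at which all five agents are active. Choose a self-first TTC rule whose first-step cycle at $R^*$ visits agents $1,4,2,5$ in this order. Change its outcome only at $(\mathcal N,R^*)$, where now all agents except 1 trade. The new rule is *individually rational* and *Pareto efficient*. It is *strategy-proof*, as is every *individually rational* rule with two types. It violates the bound, because agent 1 trades in $\{1,2,3,5\}$.

To verify *separability*, only instances involving $(\mathcal N,R^*)$ matter. If this problem is a witness, then $S=\{2,3,4,5\}$. These four agents all trade, both on their own and with agent 1 present, whatever he reports, so the conclusion holds. If it is the problem to be split but not a witness, the partition has at least two sets. All witnesses then have TTC outcomes, so by the "if" part above $S$ contains the only first-step cycle, $\{1,2,4,5\}$. This leaves too few agents for two sets.

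### Concluding remarks

Klaus (2026, Section 4) examines known characterizations one at a time, and sets aside *rank monotonicity*, *respecting-improvement*, and *local unanimity* because they must first be adapted to identical houses. Proposition 1 covers all adaptations that have order two and that TTC rules satisfy: none of them, alone or in combination, yields a characterization for $aaabb$.

Our results leave two things open. Corollary 1 does not exclude a characterization of all TTC rules by properties whose order grows with the population, or by properties that vary the endowments. For self-first rules, we do not know the least order that suffices; with two types, it is three, four, or five.

## Appendix A: Group strategy-proofness and monotonicity

We use the following result.

**Theorem D (Klaus, 2026, Proposition 1).** *A rule is group strategy-proof if and only if it is strategy-proof and each change in one agent's report that preserves the type he receives preserves the type allocation.*

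**Proof of Lemma 1.** Let $f$ be *group strategy-proof*, and let $R'$ be a monotonic transformation of $R$ at $y=W^f(N,R)$. Change the reports one at a time. Suppose that agent $i$'s type changes from $y_i$ to $y'_i\neq y_i$ when he switches. By *strategy-proofness*, $R'_i$ ranks $y'_i$ above $y_i$. Then so does $R_i$, and $i$ can manipulate. So his type is preserved, and by Theorem D the type allocation is preserved.

Conversely, let $f$ be *monotonic*. Suppose that a group $S$ changes the profile from $R$ to $R'$, and the type allocation from $y$ to $y'$, with each member weakly gaining. Let $R''$ agree with $R$ outside $S$. Let each $i\in S$ rank $y'_i$ first and, if it is different, $y_i$ second. Then $R''$ is a monotonic transformation of $R$ at $y$ and of $R'$ at $y'$. Hence $y=y'$, and nobody strictly gains. ∎

## Appendix B: One pair of identical houses

Let $N$ be a coalition in which agents 1 and 2 own type $a$ and every other type has one owner. We identify each agent $j\notin\{1,2\}$ with his type. Let $f$ be *individually rational*, *Pareto efficient*, and *group strategy-proof*. By *monotonicity*, rankings below an agent's own type do not affect the type allocation.

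For $j\in N\setminus\{1,2\}$, consider the profile at which agents 1 and 2 report $(j)$, agent $j$ reports $(a)$, and all others are inactive. Exactly one of the agents 1 and 2 receives $h(j)$. Call him $\pi^N(j)$.

**Proposition 2 (One pair of identical houses).** *Let $\succ$ be self-first, with $\pi^N(j)$ as the first choice of each $j\in N\setminus\{1,2\}$. Then $f$ is welfare equivalent on $N$ to $\varphi^\succ$.*

**Proof.** Let $W(R)$ and $V(R)$ be the type allocations of $f$ and $\varphi^\succ$ at $(N,R)$. Suppose that they differ at some profile, and let $m$ be the least number of active agents at such a profile. Making an agent who does not trade inactive is a monotonic transformation. This gives the following.

**(M)** Suppose that $R$ has at most $m$ active agents and that an active agent $i$ does not trade at $W(R)$. Then $W(R)$ equals the value of $V$ at the profile obtained by making $i$ inactive.

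Call a profile *critical* if $W$ and $V$ differ there, exactly $m$ agents are active, and each active agent $i$ reports a single *target* $(d_i)$.

*A critical profile exists.* Start from a profile with $m$ active agents at which $W\ne V$. Take an active agent $i$, and let $x$ be the one of $W_i,V_i$ that he weakly prefers. Let him report $(x)$, or become inactive if $x=\tau_i$. If $W_i=V_i$, both allocations are unchanged by *monotonicity*. Otherwise, by *strategy-proofness*, the rule that gave him $x$ still does, and the other still does not. So the rules still differ, and $x\neq\tau_i$ by minimality of $m$. Repeating this for each active agent gives a critical profile.

*The structure of a critical profile $R$.* For each active agent $i$, draw an arc from $\tau_i$ to $d_i$. An *individually rational* allocation executes a family of arc-disjoint simple cycles: their agents receive their targets, and the others do not trade.

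Each type other than $a$ has at most one outgoing arc. So a cycle that avoids $a$ meets no other cycle, and for $e\in\{1,2\}$ at most one cycle $C_e$ contains agent $e$. If all cycles were arc-disjoint, *Pareto efficiency* would force both rules to execute all of them. Hence $C_1$ and $C_2$ exist and share a final segment, which ends with an agent $j$ whose target is $a$.

Both rules execute all cycles that avoid $a$ and exactly one of $C_1,C_2$. Name the two owners of $a$ so that $\pi^N(j)=1$. Then $V$ executes $C_1$, and $W$ executes $C_2$. Every active agent lies on a cycle, since otherwise he could be made inactive without changing either allocation.

The following three claims hold for each critical profile.

*Claim 1: no cycle avoids $a$.* Suppose that $D$ does, and take an agent $c$ on $D$ with target $d$. Let agent 2 report $(d_2,c)$, and let $c$ report $(a)$. Now only agent $d$ finds his own house acceptable, so he keeps it. By (M), the outcome under $W$ is the TTC outcome with $d$ inactive.

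In that algorithm, $C_1$ leaves at Step 1 while agents 2 and $c$ remain, and then $c$ points to $h(2)$. Agent 2 cannot receive $d_2$, since *individual rationality* would then force the execution of $C_2$ as well. By (P), agent 2 receives $c$, and so $c$ receives $a$. By *monotonicity*, $W$ is unchanged if $c$ reports $(a,d)$ instead.

From this profile, let agent 2 return to $(d_2)$. The houses of $D$ are now acceptable only to members of $D$, so $c$ does not receive $a$. Then $R$ is a monotonic transformation of the new profile at its outcome. That outcome is therefore $W(R)$, at which agent 2 receives $d_2$. So agent 2, with true preferences $(d_2,c)$, gains by reporting $(d_2)$, a contradiction.

*Claim 2: agent $d_2$ lies on $C_1$.* Suppose not. Let $u=d_2$ and $v=d_u$; since $u\ne j$, we have $v\neq a$. If agent 2 reports $(v)$, then $u$ keeps his house. By (M), the outcome is the TTC outcome with $u$ inactive. It executes $C_1$, so agent 2 does not receive $v$.

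By *strategy-proofness*, agent 2 therefore receives $u$ if he reports $(v,u)$. By *monotonicity*, the outcome is then $W(R)$, at which agent 1 does not trade. By (M), it equals the TTC outcome with agent 1 inactive and agent 2 reporting $(v,u)$. But in that algorithm $j$ points to $h(2)$ at Step 2, and agent 2 receives $v$. This is a contradiction.

*Claim 3: $d_1=j$.* Suppose not. Let $u=d_1$ and $v=d_u\neq a$. Obtain $R'$ from $R$ by letting agent 1 report $(v)$. This shortens $C_1$ to a cycle $C'_1$ that omits $u$.

If $R'$ were critical, Claim 2 would place all agents of $C_2$ other than agent 2 on $C'_1$. The active agent $u$ would then lie on no cycle, which is impossible at a critical profile. Hence $W(R')=V(R')$, so agent 1 receives $v$ and $u$ keeps his house.

Now let agent 1 report $(u,v)$. He does not receive $u$ at $R$ and receives $v$ at $R'$, so by *strategy-proofness* he receives $v$. By *monotonicity*, the outcome is $W(R')$. Agents 1 and $u$ then both gain by exchanging their houses, contrary to *Pareto efficiency*.

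By Claims 1–3, at a critical profile agents 1 and 2 report $(j)$, agent $j$ reports $(a)$, and all others are inactive. This is the profile that defines $\pi^N(j)=1$. Yet $W$ gives type $j$ to agent 2, a contradiction. ∎
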